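\documentclass[aps,pra,notitlepage,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Size of a Fault-Tolerant Logical Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noisy neurons can evaluate Boolean formulas reliably with polylogarithmic overhead. How many are needed to protect a neuron that has many inputs? We answer this question for feedforward networks with bounded outputs, polynomially bounded gain and at most one synapse per pair of neurons, subject to independent synaptic failure and Gaussian output noise of any fixed nonzero strength. For a clipped ReLU with $n$ inputs, a weight vector of unit norm and small additive error $\epsilon$, the number of physical neurons needed per logical neuron is $\min(1/\epsilon,\sqrt n)$, up to polylogarithmic factors. The construction uses a grid code to measure and cancel the Gaussian noise, and improves quadratically on both repetition and digital emulation. The lower bound holds for every encoding of the inputs and every noiseless decoder, even on random weights and inputs. It assumes that the logical weights are stored in the physical neurons allotted to the logical neuron. If $\ell\le n$ logical neurons instead share their storage, we prove a lower bound of $\min(1/\epsilon,\sqrt{n/\ell})$, up to the same factors. No code therefore gives neuron-by-neuron fault-tolerance with polylogarithmic overhead in this model.
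\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A threshold theorem promises that unreliable components can compute reliably, and that they can do so cheaply. For Boolean circuits, a logarithmic number of faulty gates per logical gate is sufficient and sometimes necessary~\cite{vonneumann,pippenger,gacsgal}. Zlokapa, Tan, Martyn, Fiete, Tegmark and Chuang~\cite{zlokapa} asked whether the same is true of neural networks. They considered two sources of noise found in the cortex: each synapse fails with probability $p$, and each neuron's output carries Gaussian noise of standard deviation $\sigma$. Using the grid code~\cite{sreenivasan}, which stores a number in phases of several periods, they assembled noisy physical neurons into a \emph{logical neuron}. They concluded that Boolean formulas can be evaluated with polylogarithmic overhead.

That conclusion concerns gates with two inputs. The question that motivated it concerns neural networks, whose basic operation is a weighted sum of a large number $n$ of inputs. Suppose that such a sum is wanted to accuracy $\epsilon$. Repetition and averaging cost $1/\epsilon^2$ physical neurons per logical neuron~\cite{zlokapa,garg}. Converting the sum to a Boolean circuit and protecting each gate costs $n\polylog(n/\epsilon)$, which gives up the ability of a neuron to add many numbers at once. The grid-code neuron of Ref.~\cite{zlokapa} keeps this ability, but its size estimate contains a factor $e^{\beta\sigma^2}$, where $\beta$ grows linearly with the fan-in.

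Related work does not settle the question. Codes for dot-product engines and redundant residue number systems correct a limited amount of error in the outputs of an analog array~\cite{roth,demirkiran}, whereas synaptic failure corrupts a constant fraction of the terms of every sum. Coded linear transformations have been studied for noisy logic gates~\cite{yang}. Lower bounds on the size of noisy binary networks have been derived from the loss of information with depth~\cite{zhou}. To our knowledge, no earlier result excludes polylogarithmic overhead for a logical neuron, and none improves polynomially on $\min(1/\epsilon^2,n)$ in the presence of both kinds of noise.

We show that the answer lies between these two values.
\begin{quote}
\textbf{Logical Neuron Size.} Fix $0<p<1$ and $\sigma>0$. Consider feedforward networks of noisy neurons with bounded outputs, polynomially bounded gain and at most one synapse per pair. Replace each logical neuron and each input by a group of physical neurons, with the weights of a logical neuron stored in its own group. To evaluate a clipped ReLU with $n$ inputs and unit-norm weights to a sufficiently small accuracy $\epsilon$, groups of size
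\[
\min\left(1/\epsilon,\sqrt n\right)
\]
are necessary and sufficient, up to factors of $\polylog(n/\epsilon)$.
\end{quote}

The construction works at every noise strength. It treats the two kinds of noise differently. Gaussian noise is common to all neurons that read a given output, so it can be measured and cancelled. Synaptic failures are private to each reader, but $A$ senders and $J$ readers are joined by $AJ$ synapses over which the failures can be averaged. Once the error falls below the spacing of the integers, rounding removes it entirely. In particular, any network of $N$ threshold neurons with polynomially bounded integer weights can be simulated exactly, with high probability, by $N^{3/2}\polylog N$ noisy neurons.

The lower bound shows that no code improves on this by more than polylogarithmic factors. Its main step is that failing synapses make a network \emph{band-limited}. If $m$ of its $M$ neurons depend on the logical weights, then its response is close to one whose factorization norm, as a matrix indexed by weights and inputs, is at most exponential in about $\sqrt{Mm}$. Such a response cannot follow the rapid oscillations of an accurate estimate. The argument also covers $\ell$ logical neurons encoded jointly, and is tight for $\ell\le n\epsilon^2$. It gives no nontrivial bound when $\ell$ is comparable to $n$, and we leave that case open.

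The paper is organized as follows. Section~\ref{sec:model} defines the model and states the two theorems. Section~\ref{sec:upper} constructs the logical neuron, and Sec.~\ref{sec:lower} proves the lower bound, using an estimate established in Appendix~\ref{app:band}. Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Noisy neurons and logical neurons}
\label{sec:model}

We first describe the physical model (Sec.~\ref{sec:noise}) and then state what can and cannot be done in it (Sec.~\ref{sec:results}).

\subsection{The noise model}
\label{sec:noise}

Fix $0<p<1$ and $\sigma>0$, and write $q=1-p$. Constants may depend on $p$ and $\sigma$, and logarithms are natural. A \emph{noisy network} consists of neurons $1,\dots,M$ with outputs
\begin{equation}
\label{eq:model}
y_j=\varphi_j\Big(\sum_{i<j}a_{ji}B_{ji}y_i\Big)+\sigma\xi_j .
\end{equation}
Here $B_{ji}$ equals $1$ with probability $q$ and $0$ otherwise, $\xi_j$ is a standard Gaussian, and all these variables are independent. The weights $a_{ji}$ are real and the fan-in is unrestricted. Each activation $\varphi_j:\R\to[-1,1]$ is a Lipschitz function, which includes any bias. The bound on its range prevents the Gaussian noise from being scaled away. The \emph{gain} of the network is $\max_j \mathrm{Lip}(\varphi_j)\|a_j\|_1$.

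The input $x$ enters through \emph{source} neurons, for which Eq.~\eqref{eq:model} is replaced by $y_j=e_j(x)+\sigma\xi_j$ with $e_j(x)\in[-1,1]$. Sources count toward $M$. The logical activation throughout is the clipped ReLU
\[
\rho(z)=\min\{1,\max\{0,z\}\}.
\]

\subsection{Upper and lower bounds}
\label{sec:results}

\begin{theorem}
\label{thm:upper}
Let $0<\epsilon,\delta\le 1/2$. Consider a noiseless feedforward network with $N\ge2$ nodes, including its inputs, which lie in $[-1,1]$. Suppose that every other node computes $x_i=\rho(\ip{w_i}{x}+\beta_i)$, where $\|w_i\|_2\le1$ and $w_i$ has at most $n\le N$ nonzero entries. There is a noisy network of gain $(N/\epsilon\delta)^{O(1)}$, with one group of at most
\[
\min(1/\epsilon,\sqrt n)\,\polylog(N/\epsilon\delta)
\]
neurons per node, in which only group $i$ depends on $(w_i,\beta_i)$. On every input, with probability at least $1-\delta$, the groups encode numbers $\hat x_i$ such that $|\hat x_i-x_i|\le\epsilon/n$ at every input node and
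\[
\big|\hat x_i-\rho(\ip{w_i}{\hat x}+\beta_i)\big|\le\epsilon
\]
at every other node. Groups of $\sqrt n\polylog(N/\delta)$ neurons also suffice to simulate exactly, with probability $1-\delta$, a network of $\pm1$-valued threshold neurons of fan-in $n$ with integer weights bounded by a fixed polynomial in $N$.
\end{theorem}

Inputs and outputs use the same encoding, in which each binary digit is repeated a logarithmic number of times.

For the lower bound we allow much more general schemes. Consider a layer of $\ell$ logical neurons with input $x\in\{\pm1\}^n$ and weight matrix $W/\sqrt n$, where $W\in\{\pm1\}^{\ell\times n}$. An \emph{implementation} of the layer is a noisy network with $M$ neurons, together with a decoder, as follows.
\begin{itemize}
\item A set of $m$ non-source neurons is \emph{tunable}. Their incoming weights and activations may depend on $W$ in any way.
\item All other neurons are \emph{fixed}, meaning independent of $W$. The source functions $e_j$ are arbitrary functions of the whole input. Fixed and tunable neurons may be interleaved to any depth.
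\item The decoder is an arbitrary measurable function $\hat z(x,y)\in\R^\ell$ of the input and all the outputs. It is noiseless and independent of $W$.
\end{itemize}
The implementation is \emph{$\epsilon$-accurate} if, for independent uniformly random $W$, $x$ and $i\in\{1,\dots,\ell\}$,
\begin{equation}
\label{eq:accurate}
\Pr\Big[\,\big|\hat z_i-\rho\big((Wx)_i/\sqrt n\big)\big|\le\epsilon\Big]\ge 9/10 .
\end{equation}
Its \emph{overhead} is $\Lambda=\max\{M/(n+\ell),\,m/\ell\}$. A scheme that allots $\Lambda$ physical neurons to each input and each logical neuron, and stores the weights in the latter, has overhead at most $\Lambda$. The architecture of Ref.~\cite{zlokapa} is of this kind, with $\ell=1$.

\begin{theorem}
\label{thm:lower}
There are constants $c,\epsilon_0,n_0>0$ with the following property. Let $n\ge n_0$, $0<\epsilon\le\epsilon_0$ and $V\ge2$. Every $\epsilon$-accurate implementation whose gain is at most $V$ for all $W$ satisfies
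\begin{equation}
\label{eq:tradeoff}
Mm\ \ge\ \frac{c\,n\min(\ell/\epsilon^2,\,n)}{\log^2 n\,\log^4(MV)} .
\end{equation}
In particular, for $\ell\le n$,
\begin{equation}
\label{eq:overhead}
\Lambda\ \ge\ \frac{c\,\min\big(1/\epsilon,\sqrt{n/\ell}\big)}{\log^3(nV)} .
\end{equation}
\end{theorem}

Applying Theorem~\ref{thm:upper} to a single layer, with accuracy $\epsilon/2$ and $\delta=1/10$, gives an $\epsilon$-accurate implementation. The two theorems therefore agree up to polylogarithmic factors whenever $\ell\le\max(1,n\epsilon^2)$. The case $\ell=1$ is the statement in Sec.~\ref{sec:intro}.

\section{Fault-tolerance for neurons with many inputs}
\label{sec:upper}

We begin with reliable Boolean circuits and a grid-code readout (Sec.~\ref{sec:digital}). We use these to cancel Gaussian noise (Sec.~\ref{sec:cancel}) and to average synaptic failure (Sec.~\ref{sec:average}), and then assemble the logical neuron (Sec.~\ref{sec:assemble}).

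Throughout this section, set
\[
\delta_0=c_*(\epsilon\delta/N)^4,\qquad D=\log(1/\delta_0),\qquad b=\lceil 2D\rceil,\qquad Y=1+\sigma\sqrt{2D},
\]
where $c_*$ is a sufficiently small constant. Then $2^{-b}\le\delta_0$ and $Y<2^b$. Each probabilistic estimate below fails with probability $O(\delta_0)$, and the whole construction uses at most $N^2D^{O(1)}$ of them. By the union bound they all hold with probability at least $1-\delta$. The first of them is that each neuron satisfies $|y_j|\le Y$.

\subsection{Reliable circuits and the grid-code readout}
\label{sec:digital}

A \emph{bundle} is a set of $R$ neurons, where $R=\Theta(D)$ is a sufficiently large power of two. It \emph{holds} a bit $v\in\{\pm1\}$ if each of its neurons has output $v$ before Gaussian noise is added. A neuron connected to the bundle with weights $1/(qR)$ receives
\[
\frac{1}{qR}\sum_{i=1}^R B_i(v+\sigma\xi_i).
\]
The terms are independent and sub-Gaussian, so this is within $1/8$ of $v$ except with probability $O(\delta_0)$.

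To apply a \textsc{nand} or \textsc{not} gate, connect every neuron of a new bundle to the input bundles in this way. Each receives the sum of the input bits to within $1/4$. Give it a piecewise linear activation that equals the desired output within distance $1/2$ of each possible sum. The new bundle then holds the correct bit. Constants are held by bundles with no inputs. Any Boolean circuit can thus be run with $R$ neurons per gate, and an arithmetic operation on $O(D)$-bit numbers costs $D^{O(1)}$ neurons.

\begin{lemma}
\label{lem:readout}
The noisy output $y$ of any neuron can be converted to a binary number within $2^{-b}$ of $y$, held in bundles, using $D^{O(1)}$ neurons.
\end{lemma}

\begin{proof}
We use a grid code whose periods are powers of two. Let $\theta=2^{-b}\delta_0$. For each integer $|k|\le b$, let $\chi_k(s)=(-1)^{\lfloor 2^ks\rfloor}$ when $\dist(s,2^{-k}\Z)\ge\theta$, and interpolate linearly elsewhere. Note that $\chi_k(0)=0$. Because $y$ contains fresh Gaussian noise, $\dist(y,2^{-b}\Z)\ge\theta$ except with probability at most $2\theta(2^b+1/\sigma)=O(\delta_0)$.

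For each $k$, attach $R$ neurons with activation $\chi_k$ to $y$, each by one synapse of weight $1$. Before noise, each outputs $(-1)^{\lfloor2^ky\rfloor}$ if its synapse transmits and $0$ otherwise. A neuron that reads them with weights $1/(q^2R)$ receives this sign to within $1/8$, except with probability $O(\delta_0)$. The sign can therefore be stored in a bundle. Together the signs give $\lfloor2^by\rfloor$ modulo $2^{2b+1}$, which determines $\lfloor 2^by\rfloor$ since $|y|<2^b$.
\end{proof}

\subsection{Cancelling Gaussian noise}
\label{sec:cancel}

Adding more readers does nothing against the Gaussian noise of a sender, since they all see the same noise. We remove it by measuring each error and sending a correction at a finer scale. The idea comes from the feedback scheme of Schalkwijk and Kailath~\cite{sk}.

\begin{lemma}
\label{lem:transmit}
Given a bundle holding $x\in\{\pm1\}$, there is a circuit of $D^{O(1)}$ neurons, called a \emph{transmitter}, with designated neurons $k$ and predetermined coefficients $c_k\ge0$ such that
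\[
\sum_kc_k\le2,\qquad \Big|\sum_kc_ky_k-x\Big|\le4\delta_0 .
\]
\end{lemma}

\begin{proof}
We keep a binary register $r_s$ with $|r_s|\le3/2$, starting from $r_0=x$. At stage $s=0,\dots,b-1$, compute two bits whose mean $v_s\in\{-1,0,1\}$ is within $1/2$ of $r_s$, and store them in two fresh bundles. Their $2R$ neurons are designated, with coefficients $2^{-s}/(2R)$. The mean $\bar y_s$ of their noisy outputs is within $1/8$ of $v_s$, except with probability $O(\delta_0)$.

Apply Lemma~\ref{lem:readout} to these outputs and average the results. This gives a binary number $\hat y_s$ with $|\hat y_s-\bar y_s|\le2^{-b}\le1/8$. Set $r_{s+1}=2(r_s-\hat y_s)$. Then $|r_{s+1}|\le2(1/2+1/4)=3/2$, and all registers have $O(D)$ bits. The recursion telescopes to
\[
x=\sum_{s<b}2^{-s}\hat y_s+2^{-b}r_b .
\]
Since $\sum_kc_ky_k=\sum_{s<b}2^{-s}\bar y_s$, the error is at most $(2+3/2)2^{-b}\le4\delta_0$.
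\end{proof}

\subsection{Averaging synaptic failure}
\label{sec:average}

A neuron that reads many transmitters now receives an almost unbiased estimate of a weighted sum. It must pass this estimate on through its own noisy output. We again use a grid code, decoded from coarse periods to fine ones as in phase estimation and nested grid codes~\cite{kitaev,mathis}.

\begin{lemma}
\label{lem:read}
There is a constant $C$ with the following property. Suppose that each of the bits $x_1,\dots,x_n$ has $A\le1/\delta_0$ transmitters, and let $\|w\|_2\le1$. For any power of two $J$ with $CD\le J\le1/\delta_0$, a further $JD^{O(1)}$ neurons compute a binary number $\hat z$ with
\[
|\hat z-\ip wx|\le \frac{CD^{3/2}}{\sqrt{AJ}}+4\sqrt n\,\delta_0 .
\]
\end{lemma}

\begin{proof}
A \emph{reader} is a neuron that has weight $w_jc_k/(qA)$ from designated neuron $k$ of each transmitter of each bit $x_j$. Condition on the outputs of all the transmitters. The inputs $S$ of different readers are then independent and have a common mean $z$. By Lemma~\ref{lem:transmit}, $|z-\ip wx|\le4\sqrt n\,\delta_0$, and so $|z|\le2\sqrt n$.

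Each $S$ is a sum of independent terms whose squared ranges add up to at most $4Y^2/(q^2A)$. Put
\[
d=\frac{Y\sqrt{2D}}{q\sqrt A}=O(D/\sqrt A).
\]
By Hoeffding's inequality, each reader has $|S-z|\le d$, and the mean input of a given set of $J$ readers is within $d/\sqrt J$ of $z$. Each of these estimates fails with probability at most $2\delta_0$.

Let $\lambda_1$ be the largest power of two with $\lambda_1d\le1/8$. Let $\lambda_0$ be the largest power of two that is at most $\min\{\lambda_1,1/(16\sqrt n)\}$. For each of the $O(D)$ powers of two $\lambda\in[\lambda_0,\lambda_1]$ and each offset $o\in\{0,1/2\}$, create $J$ readers with the triangular activation
\[
S\mapsto\dist(\lambda S+o,\,2\Z),
\]
and digitize their outputs by Lemma~\ref{lem:readout}.

A Boolean circuit processes the frequencies in increasing order. It enters level $\lambda$ with an estimate satisfying $\lambda|\hat z-z|\le1/8$, which holds at $\lambda_0$ for $\hat z=0$. It selects an offset for which $\dist(\lambda\hat z+o,\Z)\ge1/4$. Every reader at this level has $\lambda|S-\hat z|\le1/4$. Hence the selected readers all operate on one known linear piece of the triangular wave. Averaging their digitized outputs and inverting this linear map gives a new estimate with error at most
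\[
\frac d{\sqrt J}+\frac{\sigma\sqrt{2D/J}+2^{-b}}{\lambda}=O\Big(\frac1\lambda\sqrt{\frac DJ}\Big).
\]
Here $\sigma\sqrt{2D/J}$ bounds the mean Gaussian noise of the $J$ readers, except with probability $2\delta_0$. For $J\ge CD$ the error is at most $1/(16\lambda)$, as the next level requires. At the last level $1/\lambda_1\le16d$, which gives the claim.
\end{proof}

\subsection{The fault-tolerant logical neuron}
\label{sec:assemble}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Store each logical value as $\hat x_j=\sum_{t=1}^b2^{-t}x_j^{(t)}$, with the digits $x_j^{(t)}\in\{\pm1\}$ held in bundles. Every number in $[-1,1]$ is within $2^{-b}$ of such a value. At an input node the bundles consist of sources. Give every digit $A$ transmitters, which are shared by all logical neurons that use it.

Let $\epsilon'=\max(\epsilon,n^{-1/2})/4$. We can choose $A=J=O(D^{3/2}/\epsilon')$ so that the error in Lemma~\ref{lem:read} is at most $\epsilon'$. Consider a logical neuron with weight vector $w$, restricted to its at most $n$ inputs.

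If $\epsilon\ge n^{-1/2}$, apply Lemma~\ref{lem:read} to each of the $b$ vectors $x^{(t)}$. Adding the results with coefficients $2^{-t}$ gives $\ip w{\hat x}$ to within $\epsilon/4$.

If $\epsilon<n^{-1/2}$, round $w$ to $\sum_{s=1}^b2^{-s}w^{(s)}$, where the $w^{(s)}$ are sign vectors. Apply Lemma~\ref{lem:read} to each pair $w^{(s)}/\sqrt n$, $x^{(t)}$. This gives the integer $\ip{w^{(s)}}{x^{(t)}}$ to within $1/4$, so rounding recovers it exactly. These $b^2$ integers determine $\ip w{\hat x}$ to within $n2^{-b}\le\epsilon/4$.

In both cases a Boolean circuit adds the bias, applies $\rho$ and rounds, with a further error $O(2^{-b})$. (A bias of magnitude above $\sqrt n+1$ can be clipped without effect.) The group has $(A+J)D^{O(1)}$ neurons, and every gain is polynomial in $1/\delta_0$.

For a threshold network, expand the integer weights in $O(\log N)$ binary digits taking values in $\{-1,0,1\}$. The second procedure then computes each weighted sum exactly, and a Boolean circuit compares it with the threshold.
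\end{proof}

The accuracy depends only on the product $AJ$. For a single layer, whose outputs need no transmitters, we have $M=(nA+\ell J)D^{O(1)}$ and $m=\ell JD^{O(1)}$. When $\ell\le\max(1,n\epsilon^2)$, unequal choices of $A$ and $J$ therefore also attain the trade-off in Eq.~\eqref{eq:tradeoff}, up to polylogarithmic factors.

\section{Limits on fault-tolerance under synaptic failure}
\label{sec:lower}

We first bound the factorization norm of the response of a noisy network (Sec.~\ref{sec:gamma}). We then show that a bounded response of small factorization norm has little weight at high frequencies (Sec.~\ref{sec:freq}), whereas an accurate estimate requires such weight (Sec.~\ref{sec:finish}). The factorization norm is a standard tool in quantum communication complexity~\cite{ls}. The second step is in the spirit of Razborov's reduction of communication bounds to polynomials in one variable~\cite{razborov}.

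\subsection{Noisy networks are band-limited}
\label{sec:gamma}

For a complex matrix $F(W,x)$, define
\[
\gamma_2(F)=\inf\Big\{\max_W\|\alpha_W\|\,\max_x\|\beta_x\|\ :\ F(W,x)=\ip{\alpha_W}{\beta_x}\Big\},
\]
where the vectors lie in a Hilbert space. This is a norm, and taking tensor products shows that it is submultiplicative under entrywise multiplication. In particular, it does not increase when rows or columns are multiplied by scalars of modulus at most one. Summing the exponential series gives, for real vectors $v_W$ and $y_x$,
\begin{equation}
\label{eq:exp}
\gamma_2\big(e^{i\ip{v_W}{y_x}}\big)\le\exp\Big(\max_W\|v_W\|_2\,\max_x\|y_x\|_2\Big).
\end{equation}

Let $P_{W,x}$ denote the law of the output vector $y$ of an implementation.

\begin{proposition}
\label{prop:band}
Consider an implementation with $M$ neurons, $m$ of them tunable, and gain at most $V$, where $V\ge2$. There are probability laws $\tilde P_{W,x}$, each within total variation distance $1/100$ of $P_{W,x}$, with the following property. For every measurable complex function $\tau$ with $|\tau|\le1$, the matrix $F(W,x)=\E_{y\sim\tilde P_{W,x}}\tau(x,y)$ satisfies
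\[
\gamma_2(F)\le e^Q,\qquad Q=C\sqrt{Mm}\,\log^2(MV).
\]
\end{proposition}

The proof is in Appendix~\ref{app:band}. The idea is that synaptic failure blurs the input of a tunable neuron on the scale of the Euclidean norm of its weight vector. Apart from a few dominant synapses, the neuron therefore responds to $y$ only at wave vectors of length about one. The $m$ tunable neurons together respond at wave vectors of length about $\sqrt m$. Since $\|y\|_2$ is at most about $\sqrt M$, Eq.~\eqref{eq:exp} gives the exponent $\sqrt{Mm}$.

\subsection{Absence of high frequencies}
\label{sec:freq}

We use the two-constants theorem~\cite{ransford} in the following form. If a polynomial $h$ satisfies $|h|\le e^{A_0}$ on $[-1,1]$ and $|h|\le e^{A_1}$ on the unit disk, then
\begin{equation}
\label{eq:two}
\log|h(it)|\le(1-\alpha)A_0+\alpha A_1,\qquad \alpha=\frac4\pi\arctan t,\qquad 0<t<1 .
\end{equation}
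This is the maximum principle for $\log|h|$ on the upper half-disk, where the harmonic function $\frac2\pi\arg\frac{1+z}{1-z}$ equals $0$ on the diameter and $1$ on the arc.

\begin{lemma}
\label{lem:freq}
Let $n\ge2$, $Q\ge0$, $|F|\le1$ and $\gamma_2(F)\le e^Q$. Let $\omega\in\R^\ell$ have Euclidean norm $s\le1/(24\sqrt{\log n})$. For independent uniform $W$ and $x$,
\[
\log\Big|\E\big[F(W,x)\,e^{i\ip\omega{Wx}}\big]\Big|\le1-\frac{ns^2}4+11\,sQ\sqrt{\log n}.
\]
\end{lemma}

\begin{proof}
We may assume $s\ge n^{-1/2}$, since otherwise the right side is positive. Put $\Gamma=1/(8s\sqrt{\log n})$, so that $3\le\Gamma\le\sqrt n$. The variables $\zeta_j=\sum_i\omega_iW_{ij}$ are independent and symmetric, with variance $s^2$. Define
\[
h(z)=\E\Big[F(W,x)\prod_{j=1}^n\big(\cos\zeta_j+z\,\Gamma x_j\sin\zeta_j\big)\Big].
\]
The expectation in the lemma is $h(i/\Gamma)$.

First let $z$ be complex with $|z|\le1$. For $U\subseteq\{1,\dots,n\}$, put
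\[
x^U=\prod_{j\in U}x_j,\qquad \phi_U(W)=\prod_{j\in U}(\Gamma\sin\zeta_j)\prod_{j\notin U}\cos\zeta_j .
\]
The $\phi_U$ are orthogonal because $\E[\sin\zeta_j\cos\zeta_j]=0$. They have $L^2$ norm at most one because $\Gamma s\le1$. For any factorization $F=\ip{\alpha_W}{\beta_x}$, the Cauchy--Schwarz and Bessel inequalities give
\[
|h(z)|\le\sum_U\big\|\E[\phi_U\alpha_W]\big\|\,\big\|\E[x^U\beta_x]\big\|\le\max_W\|\alpha_W\|\max_x\|\beta_x\| .
\]
Hence $|h|\le e^Q$ on the unit disk.

Now let $z\in[-1,1]$. The average over $x_j$ of the absolute value of the $j$th factor is $\max\{|\cos\zeta_j|,\,|z|\Gamma|\sin\zeta_j|\}$. This is always at most $\Gamma$, and it equals $\cos\zeta_j$ when $|\zeta_j|\le1/(2\Gamma)=4s\sqrt{\log n}$. By Hoeffding's inequality, that condition fails with probability at most $2n^{-8}$. Also $\E\cos\zeta_j=\prod_i\cos\omega_i\le e^{-s^2/2}$. Using $|F|\le1$ and independence,
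\[
|h(z)|\le\big(e^{-s^2/2}+2(\Gamma+1)n^{-8}\big)^n\le\big(e^{-s^2/2}+n^{-2}\big)^n\le e^{1-ns^2/2}.
\]
Finally, apply Eq.~\eqref{eq:two} at $t=1/\Gamma$. There $\alpha\le4/(\pi\Gamma)$, which is at most both $1/2$ and $11s\sqrt{\log n}$.
\end{proof}

\subsection{The cost of accuracy}
\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $S=Wx$ and $\hat S=\sqrt n\,\hat z$. Let $\ell'=\min\{\ell,\lfloor c_1n/\log n\rfloor\}$, where $c_1$ is a small absolute constant chosen below. Let $I$ consist of the $\ell'$ outputs with the highest success probabilities, so that Eq.~\eqref{eq:accurate} also holds for uniform $i\in I$.

Call output $i$ \emph{sharp} if $|\hat S_i-S_i|\le\epsilon\sqrt n$. An accurate output is sharp whenever $0\le S_i\le\sqrt n$. By the central limit theorem, the latter event has probability at least $0.31$ for large $n$. The expected fraction of sharp outputs in $I$ is therefore at least $0.21$ under $P$, and at least $0.2$ under the laws $\tilde P$ of Proposition~\ref{prop:band}. From now on we work under $\tilde P$, with $W$ and $x$ uniform.

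With probability at least $0.1$, at least $k=\lceil\ell'/10\rceil$ outputs in $I$ are sharp. Hence there is a fixed set $I_0\subseteq I$ of size $k$ whose members are all sharp with probability at least $0.1\cdot2^{-\ell'}\ge2^{-14k}$. Put
\[
\Omega=\min\Big\{\frac1{\epsilon\sqrt n},\ \frac1{24\sqrt{k\log n}}\Big\},\qquad \Phi(\omega)=\E\,e^{i\ip\omega{S-\hat S}} .
\]
Let $\omega$ vanish outside $I_0$, and draw its other coordinates independently from the triangular density on $[-\Omega,\Omega]$. That density has characteristic function $\sinc^2(\Omega t/2)$, where $\sinc t=(\sin t)/t$. This function is nonnegative everywhere, and is at least $1/2$ for $|t|\le\epsilon\sqrt n$. Thus $\E_\omega\Phi(\omega)\ge2^{-15k}$.

Small frequencies cannot account for this average. The density of $\omega$ is at most $\Omega^{-k}$, and a $k$-dimensional ball of radius $r\sqrt k$ has volume at most $(5r)^k$. With $c_0=2^{-19}$, we get $\Pr[\|\omega\|_2\le c_0\Omega\sqrt k]\le2^{-16k}$. Consequently there is an $\omega$, of norm $s$, with
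\[
c_0\Omega\sqrt k\le s\le\Omega\sqrt k,\qquad |\Phi(\omega)|\ge2^{-15k}-2^{-16k}\ge2^{-16k}.
\]

Apply Proposition~\ref{prop:band} with $\tau=e^{-i\ip\omega{\hat S}}$, which is a function of $(x,y)$ alone. Then $\Phi(\omega)=\E[Fe^{i\ip\omega{Wx}}]$, and Lemma~\ref{lem:freq} gives
\begin{equation}
\label{eq:compare}
ns^2/4\le13k+11\,sQ\sqrt{\log n}.
\end{equation}
On the other hand,
\[
ns^2\ge c_0^2\,k\min\Big\{\frac1{\epsilon^2},\ \frac n{576\,k\log n}\Big\}\ge104\,k,
\]
provided that $\epsilon_0$ and $c_1$ are small enough. The term $13k$ is then at most half of the left side of Eq.~\eqref{eq:compare}. It follows that $Q\ge ns/(88\sqrt{\log n})$, and so
\[
Q^2\ \ge\ \frac{c'\,n}{\log n}\min\Big\{\frac{\ell'}{\epsilon^2},\ \frac n{\log n}\Big\}\ \ge\ \frac{c''\,n\min(\ell/\epsilon^2,\,n)}{\log^2n}.
\]
Substituting the value of $Q$ proves Eq.~\eqref{eq:tradeoff}.

For $\ell\le n$ we have $Mm\le2\Lambda^2n\ell$. If $\Lambda\le n$, then $M\le2n^2$ and Eq.~\eqref{eq:overhead} follows after decreasing $c$. If $\Lambda>n$, it holds trivially.
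\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

In the model of Sec.~\ref{sec:noise} with polynomially bounded gain, a logical neuron with $n$ inputs and accuracy $\epsilon$ costs $\min(1/\epsilon,\sqrt n)$ physical neurons, up to polylogarithmic factors. The cost has two regimes. Each of the first $\frac12\log_2n$ bits of precision roughly doubles it. After that point inner products of bits can be recovered exactly, and further precision costs only a polynomial in the number of bits. The values of $p\in(0,1)$ and $\sigma>0$ affect the constants but not the exponents.

The polynomial cost is due to synaptic failure. If $p=0$, every reader in Lemma~\ref{lem:read} receives exactly $z$, so the frequencies can be continued up to $1/\epsilon$ with $A=1$ and $J=O(D)$. Ref.~\cite{zlokapa} found synaptic failure to be the easier of the two errors to correct at small fan-in. At large fan-in it is the harder one.

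Two limitations should be noted. First, like Ref.~\cite{zlokapa}, we count neurons. Our construction uses about $n\min(1/\epsilon^2,n)$ synapses per logical neuron, which can be far more than digital emulation uses. It also needs finely tuned activations, and we do not propose it as a model of the cortex.

Second, Theorem~\ref{thm:lower} is uninformative when a whole $n\times n$ layer is encoded jointly and every physical neuron may depend on every weight. We know of no such scheme that improves polynomially on Theorem~\ref{thm:upper}. Whether exact evaluation of a dense layer needs about $n^{3/2}$ noisy neurons even then remains open.

\appendix

\section{Detailed analysis of the response of a noisy network}
\label{app:band}

In this Appendix we prove Proposition~\ref{prop:band}. We modify the network in several steps, each of which changes the law of $y$ only slightly, and then bound the factorization norm for the modified network. Write $L=\log(MV)$. The symbols introduced here are local to the Appendix.

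\subsection{Bounded outputs and periodic activations}

Let $Y=1+\sigma\sqrt{2\log(1000M)}$, and clip every output to $[-Y,Y]$ as soon as it is produced. By the Gaussian tail bound, this changes the law of $y$ by at most $0.002$ in total variation.

For each tunable neuron $t$, rescale the weights and the argument of the activation so that $\|a_t\|_1=1/Y$. If $a_t=0$, take $\varphi_t$ constant instead. The input of the neuron now lies in $[-1,1]$, and $\mathrm{Lip}(\varphi_t)\le VY$. Redefine $\varphi_t$ outside $[-1,1]$ by linear interpolation to make it $2\pi$-periodic, with the same Lipschitz bound. Neither change affects the process.

Next, add independent Gaussian jitter of standard deviation
\[
\eta=\frac{\sigma}{1000\,MVY}\le\frac1{1000M}
\]
to the input of each tunable neuron. Two Gaussians of variance $\sigma^2$ whose means differ by $\Delta$ are within total variation distance $|\Delta|/\sigma$. The conditional law of each tunable output therefore changes by at most $VY\eta/\sigma=1/(1000M)$. Coupling the neurons one at a time, the law of $y$ changes by at most $0.001$.

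\subsection{Noise that does not depend on the input}

The noise caused by failing synapses depends on the presynaptic outputs, and hence on $x$. We isolate a part that does not, using the splitting technique for Markov chains~\cite{nummelin}.

Let $\gamma$ be the centered Gaussian density of variance $\sigma^2$, and let $\kappa=\gamma(2)<1/2$. For every $u\in[-1,1]$ we can write
\[
\gamma(g-u)=\frac\kappa2\,\mathbf 1_{[-1,1]}(g)+(1-\kappa)\,r(g\,|\,u),
\]
where $r(\cdot\,|\,u)$ is a probability density. It is bounded by $\bar r(g)=2\max_{|u|\le1}\gamma(g-u)$, whose integral $C_\sigma$ is finite.

The process can thus be generated as follows. Independently for each $j$, with probability $\kappa$, neuron $j$ is \emph{blank}: it ignores its input and outputs a uniform value $\vartheta_j\in[-1,1]$. Otherwise its output is drawn from $r(\cdot\,|\,u)$, where $u$ is its value before noise, and we set $\vartheta_j=0$.

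Let $\mathcal R$ consist of the following variables, whose joint law depends on neither $W$ nor $x$:
\begin{itemize}
\item the set of blank neurons and the values $\vartheta_j$;
\item all the variables $B_{ji}$, except those with $j$ tunable and $i$ blank;
\item one uniform seed for each fixed neuron, used to sample from $r$.
\end{itemize}
Condition on $\mathcal R$. Let $G$ be the set of tunable neurons that are not blank, and let $g\in\R^G$ be their outputs before clipping. The whole output vector is then a function
\[
y=y(x,g)\in[-Y,Y]^M
\]
that does not depend on $W$. Its coordinate $y_j$ involves only the $g_t$ with $t\le j$.

The input of $t\in G$ is $\ip{b_t}{y}+Z_t$. Here $b_{tj}=a_{tj}B_{tj}$ if $j$ is not blank, $b_{tj}=0$ if $j$ is blank, and
\[
Z_t=\sum_ja_{tj}B_{tj}\vartheta_j+(\text{jitter of neuron }t).
\]
Given $\mathcal R$ and $W$, the vectors $b_t$ are determined. The $Z_t$ are independent, and their laws do not depend on $x$. Since the activations are periodic, only $Z_t$ modulo $2\pi$ matters. Densities on the circle and the torus are taken with respect to normalized measure.

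\subsection{A frequency cutoff for each neuron}

Given $\mathcal R$, the characteristic function of $Z_t$ at an integer $k$ is
\[
c_{t,k}=e^{-\eta^2k^2/2}\prod_j\big(p+qe^{ika_{tj}\vartheta_j}\big).
\]
We have $|p+qe^{i\alpha}|^2=1-2pq(1-\cos\alpha)$ and $1-\sinc v\ge\min(1,v^2)/7$. Averaging $|c_{t,k}|^2$ over the independent variables $\vartheta_j$ and taking the square root gives
\begin{equation}
\label{eq:decay}
\E_{\mathcal R}|c_{t,k}|\le e^{-\eta^2k^2/2}\exp\Big(-\frac{pq\kappa}7\sum_j\min(1,k^2a_{tj}^2)\Big).
\end{equation}
Set
\[
K=\lceil\eta^{-2}\rceil,\qquad T=\Big\lceil\frac7{pq\kappa}\log(4000MK)\Big\rceil ,
\]
so that $\log K$ and $T$ are $O(L)$. Let $K_t$ be the largest integer in $[0,K]$ with
\begin{equation}
\label{eq:Kt}
\sum_j\min(1,K_t^2a_{tj}^2)\le T,
\end{equation}
and put $d_t=\sum_{|k|>K_t}|c_{t,k}|$. By Eq.~\eqref{eq:decay} and the maximality of $K_t$,
\[
\E_{\mathcal R}\,d_t\le2Ke^{-pq\kappa T/7}+2\sum_{k>K}e^{-k/2}\le\frac1{1000M}.
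\]

Let $f_t$ be the density of $Z_t$ modulo $2\pi$, and let $f_t^0$ be its Fourier series truncated at degree $K_t$. Then $|f_t-f_t^0|\le d_t$ everywhere. Hence
\[
\tilde f_t=\frac{f_t^0+d_t}{1+d_t}
\]
is a probability density of degree at most $K_t$, and $\|f_t-\tilde f_t\|_1\le3d_t$. Replace every $f_t$ by $\tilde f_t$. After averaging over $\mathcal R$, this changes the law of $y$ by at most $0.0015$.

Call the synapse from $j$ to $t$ \emph{heavy} if $K_t|a_{tj}|\ge1$, and \emph{light} otherwise. Split $b_t=b_t^{\mathrm h}+b_t^{\mathrm l}$ accordingly. By Eq.~\eqref{eq:Kt},
\begin{equation}
\label{eq:heavy}
b_t^{\mathrm h}\text{ has at most }T\text{ nonzero entries},\qquad K_t^2\|b_t^{\mathrm l}\|_2^2\le T .
\end{equation}

\subsection{A joint frequency cutoff}

The individual cutoffs bound $\|\sum_tk_tb_t^{\mathrm l}\|_2$ only by $m\sqrt T$, because the weight vectors may be parallel. To obtain $O(\sqrt{mT})$, we truncate a square root of the joint density.

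The Fej\'er--Riesz theorem~\cite{szego} states that a nonnegative trigonometric polynomial of degree at most $K_t$ is the squared modulus of a polynomial of degree at most $K_t$ in $e^{iz}$. Thus
\[
\tilde f_t=|\psi_t|^2,\qquad \psi_t(z)=\sum_{k=0}^{K_t}\psi_{t,k}e^{ikz},\qquad \sum_k|\psi_{t,k}|^2=1 .
\]
For definiteness, take the factor that has no zeros in the open unit disk and has $\psi_{t,0}>0$.

Let $\Psi(z)=\prod_{t\in G}\psi_t(z_t)$. The squared moduli of its Fourier coefficients form the law of a random vector $k\in\Z^G$ with independent coordinates $k_t\in[0,K_t]$. Write $\mu_t=\E k_t$. By independence and Eq.~\eqref{eq:heavy},
\[
\E\Big\|\sum_t(k_t-\mu_t)b_t^{\mathrm l}\Big\|_2^2=\sum_t\mathrm{Var}(k_t)\,\|b_t^{\mathrm l}\|_2^2\le mT .
\]
Delete from $\Psi$ all frequencies for which this norm exceeds $1000\sqrt{mT}$, and normalize the result to obtain $\Psi'$. By Markov's inequality the deleted mass is at most $10^{-6}$, so $\|\Psi-\Psi'\|_2\le\sqrt2\cdot10^{-3}$. By the Cauchy--Schwarz inequality, the densities $|\Psi|^2$ and $\nu=|\Psi'|^2$ are within total variation distance $\|\Psi-\Psi'\|_2<0.0015$.

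Every frequency $k$ of $\nu$ is a difference of two retained frequencies. It therefore satisfies
\begin{equation}
\label{eq:support}
|k_t|\le K\ \text{ for all }t\in G,\qquad \Big\|\sum_tk_tb_t^{\mathrm l}\Big\|_2\le2000\sqrt{mT}.
\end{equation}

Define $\tilde P_{W,x}$ by drawing $\mathcal R$, then drawing $Z$ from $\nu$, and then generating the outputs in order. Its distance from $P_{W,x}$ is at most $0.002+0.001+0.0015+0.0015<1/100$.

\subsection{The factorization norm}

Condition again on $\mathcal R$. Given $Z$, the chain rule shows that $g$ has density
\[
\prod_{t\in G}r\Big(g_t\,\Big|\,\varphi_t\big(\ip{b_t}{y(x,g)}+Z_t\big)\Big),
\]
since the input of neuron $t$ involves only earlier coordinates of $g$. Write $\bar r_G(g)=\prod_{t\in G}\bar r(g_t)$ and $s_t=\ip{b_t}{y(x,g)}$. This density equals $\bar r_G(g)\,H_{W,g}(s+Z)$, where
\[
H_{W,g}(z)=\prod_{t\in G}\frac{r(g_t\,|\,\varphi_t(z_t))}{\bar r(g_t)}\in[0,1]
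\]
does not depend on $x$. Averaging over $Z$ gives a trigonometric polynomial,
\[
\int H_{W,g}(s+z)\,\nu(z)\,dz=\sum_{k}A_k(W,g)\,e^{i\ip ks}.
\]
Here $|A_k|\le1$, and $A_k(W,g)=0$ unless Eq.~\eqref{eq:support} holds for $W$ and $k$. With $v_k(W)=\sum_tk_tb_t$, the conditional expectation of $\tau$ is therefore
\begin{equation}
\label{eq:expansion}
F_{\mathcal R}(W,x)=\int\bar r_G(g)\sum_{k\in\{-K,\dots,K\}^G}A_k(W,g)\,\tau\big(x,y(x,g)\big)\,e^{i\ip{v_k(W)}{y(x,g)}}\,dg .
\end{equation}

Fix $g$ and $k$, and consider the rows $W$ with $A_k(W,g)\ne0$. By Eq.~\eqref{eq:heavy}, the vector $\sum_tk_tb_t^{\mathrm h}$ has at most $mT$ nonzero entries. Each has magnitude at most $mK$. Round this vector to the nearest integer vector $u(W)$. There are at most $[M(2mK+1)]^{mT}$ possible values of $u(W)$, and Eq.~\eqref{eq:support} gives
\[
\|v_k(W)-u(W)\|_2\le2001\sqrt{mT}.
\]

On the rows that share a value of $u$, the summand in Eq.~\eqref{eq:expansion} is a product of three factors. The first, $A_k$, depends only on the row. The second, $\tau\,e^{i\ip uy}$, depends only on the column. Both have modulus at most one. The third is $e^{i\ip{v_k(W)-u}{y(x,g)}}$. Since $\|y\|_2\le Y\sqrt M$, Eq.~\eqref{eq:exp} bounds its factorization norm by $\exp(2001\,Y\sqrt{MmT})$.

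Summing over $u$ and $k$ and integrating over $g$, we obtain
\[
\gamma_2(F_{\mathcal R})\le C_\sigma^m\,(2K+1)^m\,\big[M(2mK+1)\big]^{mT}\exp\big(2001\,Y\sqrt{MmT}\big).
\]
Recall that $Y=O(\sqrt L)$ and that $T$ and $\log K$ are $O(L)$. The logarithm of this bound is thus $O(mL^2+\sqrt{Mm}\,L)$, which is $O(\sqrt{Mm}\,L^2)$ because $m\le M$. The bound is uniform in $\mathcal R$, so by convexity it also holds for $F=\E_{\mathcal R}F_{\mathcal R}$. This proves Proposition~\ref{prop:band}. \qed

\end{document}
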